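# A Short Proof of Length Generalization for Transformers with Growing Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarrof et al. (2026) base their analysis of plan verification on a convergence theorem: an idealized learner generalizes to longer inputs and larger vocabularies, at bounded cost, exactly on the tasks that Symbolic Limit Transformers express. We give a short, self-contained proof of this theorem. The central step is to show that the learned models share one locality radius. We obtain it from a single inequality, by cutting every model down to the same fixed context window. One explicit construction then supplies the transformers needed in both directions. We also show that the locality penalty must count index differences of both signs, since with the printed one-sided formula even exact minimizers can fail to generalize.

## 1. Introduction

A transformer that verifies plans should keep working when the plans get longer and mention more objects. Huang et al. (2025) developed a theory of length generalization over a fixed alphabet, and Sarrof et al. (2026) extended it to growing alphabets. The main result of the latter paper (Theorem 3.2, formally Theorem C.10) characterizes the tasks on which a regularized learner converges. It is what turns **C\*-RASP** programs into learning guarantees, both for plan verification and for chain-of-thought reasoning (Kraus et al., 2026).

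The theorem follows once the learner is known to visit only finitely many algorithms. A bound on the regularizer does not give this by itself. It limits *how many* relative distances a model uses, but those distances may drift to infinity as the context grows. The existing proof excludes drift by splitting the regularizer in two, passing to a subsequence, forming an iterated limit, building a diagonal sequence of competing models, and comparing upper and lower limits.

We show that none of these steps is needed. The optimal training cost is nearly at its supremum at some fixed context length $\Delta$. Cutting a later model down to context $\Delta$ removes its penalty for all distances from $\Delta$ on, so this penalty must be tiny. At bounded precision, a tiny penalty is zero. The full proof (Appendix A) uses only linear algebra and the pigeonhole principle.

## 2. Background & Task Definition

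The definitions are those of Sarrof et al. (2026, Appendix C), read as explained in Remark 2.4.

### 2.1 Transformers with an Extended Alphabet

Let $\Sigma$ be a finite alphabet containing a start symbol $\triangleright$, and let $c_1,c_2,\dots$ be *object* tokens. For $n\le\infty$, put $\Omega_n=\Sigma\cup\{c_k:k\le n\}$. Let $X_n$ consist of the finite strings over $\Omega_n$ of length at most $n$ in which $\triangleright$ occurs first and nowhere else. A *task* $f$ assigns a real number $f(x)_{i,\omega}$ to each $x\in X_\infty$, $i\le|x|$ and $\omega\in\Omega_\infty$.

A transformer $T$ of *context* $n$ has positional encodings $\mathbf p_i$ for $i\le n$, embeddings $E_\omega$ for $\omega\in\Omega_n$, and an unembedding matrix $U$ with rows $U_\omega$. It has $L$ layers of $H$ heads. Writing $W_{l,h}=K_{l,h}^\top Q_{l,h}$, it computes on $x\in X_n$

$$
\begin{aligned}
y_i^{(0)}&=E_{x_i}+\mathbf p_i, \qquad a_{ij}^{(l,h)}=\langle y_j^{(l-1)},W_{l,h}\,y_i^{(l-1)}\rangle,\\
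Y_i^{(l)}&=y_i^{(l-1)}+\sum_{h}\sum_{j\le i}\lambda_{ij}^{(l,h)}\,V_{l,h}\,y_j^{(l-1)},\\
y_i^{(l)}&=Y_i^{(l)}+B_l\,\psi_l(A_lY_i^{(l)}+b_l), \qquad T(x)_{i,\omega}=\langle U_\omega,y_i^{(L)}\rangle .
\end{aligned}
$$

The weights $\lambda_{ij}$ are the softmax over $j\le i$ of $a_{ij}\log|x|$, where the logits $a_{ij}$ and the exponentials are rounded to $q$ fractional bits. Each MLP unit uses one of three fixed activations: ReLU, Heaviside, or a shifted reciprocal. For definiteness, division by zero returns zero.

We say that $T$ *matches* $f$ on $x$ if $T(x)_{i,\omega}=f(x)_{i,\omega}$ for all $i\le |x|$ and $\omega\in\Omega_n$.

### 2.2 Product Functions & Symbolic Limit Transformers

*Product Functions:* A *path* is a possibly empty sequence $\pi=(l_1,h_1)\cdots(l_k,h_k)$ with $l_1<\dots<l_k$. We put $V_\pi=V_{l_k,h_k}\cdots V_{l_1,h_1}$. The *sources* are the $\mathbf p_i$, the $E_\omega$ and the columns of the $B_l$. The *readers* are the rows of $U$ and of the $A_l$. The *products* of $T$ are the numbers

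$$
\langle V_\pi v,\;W_{l,h}V_\rho w\rangle\qquad\text{and}\qquad\langle u,\;V_\pi w\rangle \tag{1}
$$

for sources $v,w$, readers $u$ and paths $\pi,\rho$.

*Families:* The vector $\mathbf p_i$ has *type* $\mathsf{pos}$ and *index* $i$. The vectors $E_{c_k}$ and $U_{c_k}$ have type $\mathsf{obj}$ and index $k$. Every other source or reader is its own type and has no index. Fixing everything in (1) except the indices gives a *family* of products, and a transformer has finitely many families. A family is *related* if both vectors have type $\mathsf{pos}$ or both have type $\mathsf{obj}$.

*Invariance and Locality:* $T$ is *invariant* if each unrelated family is constant and each related family has the form $g(j-i)$, where $i$ and $j$ index the first and second vector. We call $g$ a *profile*. In context $n$, the value $g(t)$ is defined for $|t|<n$. An invariant $T$ is *local* if its profiles have finite support.

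A number has *precision* $p$ if it lies in $2^{-p}\mathbb Z$.

**Definition 2.1 (Symbolic Limit Transformer).** This is an invariant, local transformer of context $\infty$ on a Hilbert space. Its embeddings and positional encodings are uniformly bounded, its weight matrices (including $U$) are bounded operators, and it has finitely many MLP units. Its products and biases have a common finite precision. It *expresses* $f$ if it matches $f$ on all of $X_\infty$.

### 2.3 The Learning Model

**Definition 2.2 (Hypothesis Class & Regularizer).** The class $\Theta_n$ consists of the invariant transformers of context $n$ and arbitrary finite width whose parameters have some finite precision $p$. The regularizer $\mathcal R(T)$ is the sum of $L+H+p+q$, the norms

$$
\max\|W_{l,h}\|,\ \ \max\|V_{l,h}\|,\ \ \|U\|,\ \ \max\|A_l\|_F,\ \ \max\|B_l\|_F,\ \ \max\|b_l\|,\ \ \max\|\mathbf p_i\|,\ \ \max\|E_\omega\|,
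$$

and the locality penalty

$$
\zeta(T)=\sum_{g}\sum_{|t|<n}g(t)^2, \tag{2}
$$

which has one profile $g$ for each related family. Unmarked matrix norms are spectral.

**Definition 2.3 (Inference Procedure).** The training set $S_n$ consists of the $x\in X_n$ with $|x|\le n/2$ whose object indices differ by at most $n/2$. Let $F_n$ be the set of $T\in\Theta_n$ that match $f$ on $S_n$, and let $r_n=\inf_{T\in F_n}\mathcal R(T)$. A *run* is a sequence $T_n\in F_n$ with $\mathcal R(T_n)\le r_n+1/n$. It is *bounded* if $\sup_n\mathcal R(T_n)<\infty$.

**Remark 2.4 (Reading the original definitions).** Two points differ from the printed text, which does not support the theorem as it stands.

1. The printed penalty sums only over $t\ge0$, although it is used to deduce locality for both signs of $t$. We include both signs in (2). Appendix B gives a counterexample to the one-sided version.
2. The printed Definition C.6 does not mention the precision of biases. Arbitrary real biases would make uncountably many constant tasks expressible, whereas each $\Theta_n$ is countable.

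Elsewhere we follow the original usage. Invariance covers position–object products (their Section 3.2), the embedding norm covers object tokens (their proof of Lemma C.15), and $U$ is paired with the columns of $B_l$ (their Remark C.3).

We let the number of MLP units differ from the width, since padding with zeros changes neither the outputs nor $\mathcal R$. We also omit offsets. Shifting positions or object names leaves the products of an invariant transformer unchanged, so by the proof of Lemma A.2 it only renames the object coordinates of the output.

## 3. Theoretical Results

**Theorem 3.1 (Sarrof et al., 2026, Theorem C.10).** *For every task $f$, the following are equivalent.*

1. ***(Expressibility)*** *Some Symbolic Limit Transformer expresses $f$.*
2. ***(Generalization)*** *Runs exist. Every run is bounded and has a threshold $N_0$ such that $T_m$ matches $f$ on all of $X_m$ whenever $m>N_0$.*
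3. ***(Bounded Cost)*** *Some run is bounded.*

The original theorem is the equivalence of Statements 1 and 2. Statement 3 shows that it makes no difference whether one asks for one successful run or for all of them.

*Proof Sketch (Full proof in Appendix A).* We describe an algorithm by a finite *table* of its products. The table determines the outputs (Lemma A.2). Every table can be realized at every context $n\le\infty$, with uniformly bounded cost (Lemma A.3). Hence Statement 1 makes every run bounded.

Given a bounded run, let $r=\sup_n r_n$. Cutting $T_m$ down to context $\Delta\le m$ gives an element of $F_\Delta$, and therefore

$$
\sum_g\sum_{\Delta\le|t|<m}g(t)^2\;\le\;\mathcal R(T_m)-r_\Delta\;\le\;(r-r_\Delta)+\frac1m .
$$

For a suitable fixed $\Delta$ and all large $m$, the right side is smaller than any nonzero term on the left could be. So the run uses finitely many tables (Lemma A.4). A table that is used infinitely often is correct on every input, and eventually only such tables occur. ∎

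## 4. Discussion

### 4.1 Implications

The proof needs only that each input belongs to $S_n$ for all large $n$, and that the tolerance $1/n$ tends to zero. The guarantee therefore holds for any diverging training length and any vanishing tolerance. It also holds without positional encodings: all table entries involving $\mathsf{pos}$ are then zero, and one takes $\mathbf p_i=0$ in Lemma A.3. This recovers Corollary C.16 of Sarrof et al. (2026).

### 4.2 Related Work

The closest arguments are Lemma 17 of Huang et al. (2025) and its adaptation, Lemma C.15 of Sarrof et al. (2026). We know of no other proof of the theorem. From these papers we take the product functions, the discreteness of the penalty, the restriction of a model to a shorter context, and the final elimination among finitely many candidates. The last of these is identification in the limit in the sense of Gold (1967).

Our contribution is to compare all late models with the optimum at *one fixed* context. This replaces the subsequence, iterated limit and diagonal construction of those lemmas by inequality (4) below. Working with tables also removes the second complexity measure $\mathcal R_\infty$.

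Proposition C.13 of Sarrof et al. states two translations between ordinary and limit transformers without constructing their weights. Lemma A.3 does the work of both, and checks norms and precision. Its one-hot index coordinates are in the spirit of the fixed-alphabet translations of Huang et al. Lemma A.2 is an observation made in both papers, and the expansion along paths that proves it is familiar from Elhage et al. (2021).

A separate line of work asks how long the training inputs must be. Chen et al. (2025), Izzo et al. (2026) and Henry et al. (2026) give bounds for restricted models over finite alphabets. Yang et al. (2026) show that no computable bound exists for **C-RASP** in general.

### 4.3 Limitations & Future Work

We inherit the idealizations of the learning model: exact fit, built-in invariance, and near-global minimization of the regularizer. Like the original proof, ours gives no explicit value for $N_0$. Inequality (4) does bound the locality radius in terms of how fast $r_n$ approaches $r$, and estimating this rate for concrete planning domains would be a natural next step.

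## 5. Conclusion

The convergence theorem for growing alphabets follows from one comparison of training costs. Once the optimal cost has almost stopped growing, a near-optimal model cannot afford any interaction at a new distance. Only finitely many algorithms then remain, and the training data eliminates the incorrect ones.

## A. Proofs about Convergence of the Inference Procedure

### A.1 Tables

**Definition A.1 (Table).** A *table* $\tau$ specifies:

- $L$, $H$, $q$, and finitely many MLP units per layer, with their activations and biases;
- a finitely supported profile $g:\mathbb Z\to\mathbb R$ for each related family;
- a constant for each unrelated family, which must be $0$ if the family has a reader of type $\mathsf{obj}$.

All these numbers have a common finite precision. A transformer *follows* $\tau$ if it has the data in the first item and each of its products has the value that $\tau$ prescribes.

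To see where the zero constants come from, take an invariant transformer of context $n\le\infty$. If the unrelated family containing $\langle U_{c_1},V_\pi w\rangle$ has constant $\kappa$, then

$$
\sum_{k\le n}\kappa^2=\sum_{k\le n}\langle U_{c_k},V_\pi w\rangle^2\le\|UV_\pi w\|^2 . \tag{3}
$$

For $n=\infty$ this forces $\kappa=0$. Hence **every Symbolic Limit Transformer follows a table.**

**Lemma A.2 (Tables determine outputs).** *If $T$ and $T'$ follow the same table, then $T(x)_{i,\omega}=T'(x)_{i,\omega}$ whenever both sides are defined.*

*Proof.* Fix $x$. We show by induction on $l$ that $y_i^{(l)}$ is a linear combination of vectors $V_\pi w$ with the same coefficients in $T$ and $T'$. Here $\pi$ uses only layers up to $l$, and $w$ ranges over the $E_{x_j}$ and $\mathbf p_j$ with $j\le|x|$ and the columns of the matrices $B$.

For $l=0$ this is the definition. Suppose it holds for $l-1$. By bilinearity, the logits of layer $l$ are the same combinations of products in both models, so the attention weights agree. Applying $V_{l,h}$ appends $(l,h)$ to each path, which gives the claim for $Y_i^{(l)}$. Each entry of $A_lY_i^{(l)}+b_l$ is then the same combination of products plus the same bias. So both MLPs add the same multiples of the columns of $B_l$, completing the induction.

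Finally, $\langle U_\omega,y_i^{(L)}\rangle$ is the same combination of products in both models. ∎

**Lemma A.3 (Tables can be realized).** *Every table $\tau$ is followed by a Symbolic Limit Transformer $T^\tau_\infty$, and by transformers $T_n^\tau\in\Theta_n$, $n=1,2,\dots$, with $\sup_n\mathcal R(T_n^\tau)<\infty$.*

*Proof.* Fix $n\le\infty$. We let the value matrices record the path taken, and write the table directly into the query matrices and readers.

For each path $\pi$, take orthonormal basis vectors $e(\pi,s)$ for all source types $s$, and $e(\pi,s,i)$ for $s\in\{\mathsf{pos},\mathsf{obj}\}$ and $i\le n$. Copy the first item of Definition A.1 from $\tau$. Define the weights as follows, with all unspecified entries zero.

1. *Sources.* A source of type $s$ is $e(\emptyset,s)$, plus $e(\emptyset,s,i)$ if it has index $i$.
2. *Values.* $V_{l,h}$ appends $(l,h)$ to the path of a basis vector if the result is a path, and sends the vector to $0$ otherwise. Thus, for a source $w$ of type $s$, the vector $V_\pi w$ is $e(\pi,s)$, plus $e(\pi,s,i)$ if $w$ has index $i$.
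3. *Keys and queries.* Put $K_{l,h}=I$. Consider the family $\langle V_\pi v,W_{l,h}V_\rho w\rangle$ with types $s,s'$. If it is unrelated, put its constant in row $e(\pi,s)$ and column $e(\rho,s')$ of $Q_{l,h}$. If it is related with profile $g$, put $g(j-i)$ in row $e(\pi,s,i)$ and column $e(\rho,s,j)$, for all $i,j$.
4. *Readers.* For a reader $u$ without index, the coordinate at $e(\pi,s)$ is the constant of the family $\langle u,V_\pi w\rangle$ with $w$ of type $s$. For $U_{c_k}$, the coordinate at $e(\pi,\mathsf{obj},j)$ is $g(j-k)$, where $g$ is the profile of $\langle U_{c_k},V_\pi E_{c_j}\rangle$.

By item 2, each product picks out exactly the entry written for it. The only products with no such entry pair $U_{c_k}$ with a source not of type $\mathsf{obj}$. These are $0$, as $\tau$ requires. So the transformer follows $\tau$, and in particular is invariant and local.

It remains to bound the cost. Every parameter is $0$, $1$ or a number from $\tau$, so the precision does not depend on $n$. There are finitely many paths, types and readers without index, and the profiles have finite support. Hence there is a $D$, independent of $n$, such that every row and column of $K,Q,V,A,B,U$ has at most $D$ nonzero entries, each of absolute value at most $D$. By Cauchy–Schwarz, such a matrix has spectral norm at most $D^2$.

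The nonzero entries of $A_l,B_l,b_l$ do not depend on $n$, the sources have norm at most $\sqrt2$, and $\zeta\le\sum_g\sum_{t\in\mathbb Z}g(t)^2<\infty$. These bounds give both assertions. ∎

### A.2 Bounded Runs

Call an MLP unit *idle* if its column of $B_l$ is zero. Deleting idle units preserves outputs and invariance and does not increase $\mathcal R$. It therefore turns a bounded run into a bounded run with the same outputs.

**Lemma A.4 (Finitely many tables).** *For a bounded run $(T_m)$ without idle units, there is a finite set of tables such that every $T_m$ with $m$ sufficiently large follows one of them.*

*Proof.* Let $C\ge1$ be an integer with $\mathcal R(T_m)\le C$ for all $m$. Each product (1) is a sum of monomials of degree at most $2L+4$ in the parameters, so it is an integer multiple of $\eta=2^{-C(2C+4)}$. By the norm bounds, its absolute value is at most $M=C^{2C+3}$.

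*A common radius.* Let $r=\sup_n r_n\le C$, and fix $\Delta$ with $r-r_\Delta<\eta^2/2$. Let $m\ge\max(\Delta,2/\eta^2)$. Delete from $T_m$ all $\mathbf p_i$, $E_{c_i}$ and $U_{c_i}$ with $i>\Delta$. The resulting transformer $T'$ lies in $F_\Delta$, because $S_\Delta\subseteq S_m$ and the remaining outputs are unchanged. The deletion removes the terms with $|t|\ge\Delta$ from $\zeta$ and increases no other part of $\mathcal R$. So the profiles of $T_m$ satisfy

$$
\sum_g\sum_{\Delta\le|t|<m}g(t)^2\;\le\;\mathcal R(T_m)-\mathcal R(T')\;\le\;r+\frac1m-r_\Delta\;<\;\eta^2 . \tag{4}
$$

A nonzero term on the left would be at least $\eta^2$. Thus $g(t)=0$ whenever $|t|\ge\Delta$.

*Counting.* Suppose also that $m>M^2/\eta^2$. For an unrelated family with a reader of type $\mathsf{obj}$, inequality (3) gives $m\kappa^2\le M^2$, so $\kappa=0$. Extending the profiles by zero therefore gives a table that $T_m$ follows.

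In this table $L,H,q\le C$. Each layer has at most $4^CC^2$ units, since $\|B_l\|_F\le C$ and each column of $B_l$ has norm at least $2^{-C}$. The profiles are supported in $(-\Delta,\Delta)$. All biases, constants and profile values lie in the finite set $\eta\mathbb Z\cap[-M,M]$. Only finitely many tables meet these conditions. ∎

### A.3 Proof of Theorem 3.1

*Step 1: If $f$ is expressible, then runs exist and all of them are bounded.* A Symbolic Limit Transformer expressing $f$ follows some table $\tau$. By Lemma A.2, the transformers $T_n^\tau$ of Lemma A.3 lie in $F_n$. So runs exist, and every run satisfies $\mathcal R(T_n)\le1+\sup_k\mathcal R(T_k^\tau)<\infty$.

*Step 2: If a run is bounded, then it generalizes and $f$ is expressible.* Delete the idle units. For large $m$, let $\tau_m$ be a table followed by $T_m$, taken from the finite set of Lemma A.4. Choose $N_0$ such that each $\tau_m$ with $m>N_0$ occurs infinitely often in this sequence.

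Fix $m>N_0$ and put $\tau=\tau_m$. Given $x\in X_\infty$ and $\omega\in\Omega_\infty$, choose $k$ with $\tau_k=\tau$ so large that $x\in S_k$ and $\omega\in\Omega_k$. By Lemma A.2,

$$
T_\infty^\tau(x)_{i,\omega}=T_k(x)_{i,\omega}=f(x)_{i,\omega}\qquad\text{for all } i\le|x| .
$$

So $T_\infty^\tau$ expresses $f$. Since $T_m$ also follows $\tau$, Lemma A.2 shows that it matches $f$ on all of $X_m$.

Steps 1 and 2 give $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate, and Step 2 gives $3\Rightarrow1$. ∎

## B. The One-Sided Penalty

This appendix justifies the first point of Remark 2.4 and is not used in the proof above. Let $\mathcal R^+$ be the regularizer in which (2) runs only over $0\le t<n$.

**Proposition B.1.** *Let $\Sigma=\{\triangleright,a\}$, let $p$ and $q$ range over the nonnegative integers, and round to the nearest value. There is an expressible task such that, for every $n\ge8$, some exact minimizer of $\mathcal R^+$ on $F_n$ fails on an input of length three.*

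*Proof.* Take orthonormal vectors $e_0,e_1,\dots$. Let $f$ be computed by the Symbolic Limit Transformer with $L=H=1$, $q=0$,

$$
E_\triangleright=E_a=U_\triangleright=e_0,\qquad E_{c_k}=e_k,\qquad K=I,\qquad Q=V=e_0e_0^\top,
$$

and all other parameters zero. Obtain $T_n$ by restricting it to context $n$ and adding $e_ne_1^\top$ to $Q$.

The new entry affects only the index difference $1-n$, which occurs for just one pair of indices. So $T_n$ is invariant and $\mathcal R^+(T_n)=6$. No training input contains both $c_1$ and $c_n$, so $T_n\in F_n$. However, on $x=\triangleright c_nc_1$ we have $T_n(x)_{3,\triangleright}=1/5$ and $f(x)_{3,\triangleright}=1/3$.

It remains to show that $\mathcal R^+(T)\ge6$ for every $T\in F_n$. Let $w,v,u,b$ be the regularizer terms of $W,V,U,B$, and let $y=\max\|E_\omega\|+\max\|\mathbf p_i\|$.

On the training inputs $\triangleright c_1a$ and $\triangleright c_1aa$, the values $f(x)_{3,\triangleright}$ are $13/7$ and $17/9$. This dependence on $|x|$ forces $L,H\ge1$, a nonzero rounded logit, and $u,v>0$. Also $y>0$, because $f(\triangleright a)\ne f(\triangleright c_1)$. Therefore $u,v,y\ge2^{-p}$ and $w\ge4^{-p}$.

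*Case $b>0$.* Then $b\ge2^{-p}$.

- If $L+H+q\ge3$, then $\mathcal R^+\ge3+p+4\cdot2^{-p}\ge6$.
- Otherwise $L=H=1$ and $q=0$. The nonzero rounded logit gives $wy^2\ge1/2$, so $w+y\ge3/2$ by AM–GM. Hence $\mathcal R^+\ge7/2+p+3\cdot2^{-p}\ge6$.

*Case $b=0$.* The bound $\mathcal R^+\ge L+H+p+3\cdot2^{-p}+4^{-p}$ suffices if $p=0$ or $L+H\ge4$. So assume $p\ge1$ and $L+H\le3$. Since $f(\triangleright)_{1,\triangleright}=2$, we have $uy(1+Hv)^L\ge2$.

- If $L+H=2$, AM–GM gives $u+y+v\ge3\cdot2^{1/3}-1>11/4$. Hence $\mathcal R^+>2+11/4+p+4^{-p}\ge6$.
- If $L+H=3$, then $uy(1+v)^2\ge2$, and AM–GM gives $u+y+v\ge4\cdot2^{-1/4}-1>2$. Hence $\mathcal R^+>5+p\ge6$. ∎
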